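# The previous secant equation and the local divergence of the combined Broyden method

Claude

*Autonomous unpublished manuscript*

**Resumo**

O método combinado de Martínez e Ochi escolhe, entre as duas fórmulas de Broyden, aquela que melhor preserva a equação secante anterior. Estudamos o método com passos unitários, sem recomeços e em aritmética exata. Em dimensão dois, sob as hipóteses usuais, ele converge local e superlinearmente. Para $n\ge3$ e toda matriz não singular $J$ que não seja múltipla de uma matriz ortogonal, construímos um sistema $C^\infty$ com Jacobiana $J$ em sua única solução, para o qual o método, iniciado com a Jacobiana exata, diverge a partir de um aberto de densidade um na solução.

**Abstract**

The combined method of Martínez and Ochi chooses, between the two Broyden updates, the one that better preserves the previous secant equation. We study it with unit steps, without restarts and in exact arithmetic. In dimension two, under the usual assumptions, it is locally and Q-superlinearly convergent. In every dimension $n\ge3$ it is not locally convergent, and it can fail from nearly all starting points. For every nonsingular $J$ that is not a multiple of an orthogonal matrix, we construct a $C^\infty$ system with Jacobian $J$ at its only solution. Started with the exact Jacobian, the iterates tend to infinity from an open set of density one at that solution. Each Broyden method, used alone, converges superlinearly on this system from every nearby point.

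**Key words:** Quasi-Newton methods, nonlinear systems, previous secant equation, combined Broyden method, local convergence.

## 1 Introduction

Consider a system $F(x)=0$, where $F:\mathbb R^n\to\mathbb R^n$ has a nonsingular Jacobian $J=F'(x_*)$ at a solution $x_*$. A secant method computes

$$x_{k+1}=x_k+s_k,\qquad s_k=-H_kF(x_k),\qquad H_k=B_k^{-1},\tag{1}$$

with matrices that satisfy

$$B_{k+1}s_k=y_k=F(x_{k+1})-F(x_k).\tag{2}$$

The best known examples are the "good" and the "bad" methods of Broyden [1]. Both are locally and Q-superlinearly convergent [2]. In general, neither keeps the *previous secant equation*

$$B_{k+1}s_{k-1}=y_{k-1}.\tag{3}$$

Martínez and Ochi [11] proposed the error in (3) as a measure of the quality of an update. Their combined method applies, at each iteration, the Broyden formula with the smaller error; see also the survey [10]. Fang and Saad [4] carried this criterion over to multisecant methods. The same question led Lopes, Ferreira-Mendonça and Pérez [8] to the Inverse Two-Columns Updating Method, which imposes (3) exactly.

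The convergence theorem of [8] requires periodic restarts. For the Inverse Column-Updating Method, Lopes and Martínez [9] removed the restarts when $n=2$. For the combined method we know of no local convergence theorem and of no counterexample. One would expect convergence, since the method only selects the apparently better of two convergent updates.

In this work we show that this expectation is correct for $n=2$ and false for every $n\ge3$. Moreover:

- The failure is not confined to exceptional orbits. Divergence occurs from an open set of starting points that has density one at $x_*$.
- The initial matrix is $F'(x_0)$, all the iterations are well defined, and $\|x_k\|\to\infty$.
- $F$ is $C^\infty$ and arbitrarily close to linear near $x_*$. The matrix $J$ may be any one whose Euclidean condition number exceeds one.
- Biasing the test by a constant factor in favour of either update does not help.

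The construction uses three known ideas. The first is the finite termination of rank-one methods on linear systems, due to Gay [5]. The second is the rotation of a vector by many projections, familiar from work on products of projections [6]. The third is fitting a smooth function to a planned sequence of iterates, as has been done for BFGS [3], [7]. We add a way of making the test approve every update that we need, and a way of collapsing a whole ball of starting points onto the multiples of a single orbit.

The method is described in **Section 2**. **Section 3** proves convergence for $n=2$, and **Section 4** proves divergence for $n\ge3$. Conclusions and open questions are in **Section 5**.

## 2 Description of the combined method

We write $\|\cdot\|$ for the 2-norm. Both Broyden updates have the form

$$B_{k+1}=B_k+(y_k-B_ks_k)v^T,\qquad H_{k+1}=H_k+(s_k-H_ky_k)w^T,\tag{4}$$

with $v^Ts_k=w^Ty_k=1$. Dropping the index $k$,

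$$v^{\rm good}=\frac{s}{s^Ts},\quad w^{\rm good}=\frac{H^Ts}{s^THy},\qquad v^{\rm bad}=\frac{B^TMy}{y^TMBs},\quad w^{\rm bad}=\frac{My}{y^TMy}.\tag{5}$$

An update is *well defined* if its two denominators are nonzero. Here $M=I$. We keep this letter because replacing $(F,B_0,I)$ by $(J^{-1}F,J^{-1}B_0,J^TJ)$ changes neither the iterates nor the tests below.

For $k\ge1$ we have $B_ks_{k-1}=y_{k-1}$, so

$$B_{k+1}s_{k-1}-y_{k-1}=(y-Bs)\,v^Ts_{k-1},\qquad H_{k+1}y_{k-1}-s_{k-1}=(s-Hy)\,w^Ty_{k-1}.$$

Thus the error in (3) can be measured by $\alpha=v^Ts_{k-1}$ (*direct test*) or by $\alpha=w^Ty_{k-1}$ (*inverse test*). Fix one of these and a number $\vartheta>0$.

The *combined method* uses the good update for $k=0$. For $k\ge1$ it uses the good update if $|\alpha^{\rm good}|<\vartheta|\alpha^{\rm bad}|$, and the bad update otherwise. The test is understood with its denominators cleared:

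$$\begin{aligned}|s^Ts_{k-1}|\,|y^TMBs|&<\vartheta\,|y^TMy_{k-1}|\,s^Ts&&\text{(direct)},\\ |s^Ts_{k-1}|\,y^TMy&<\vartheta\,|y^TMy_{k-1}|\,|s^THy|&&\text{(inverse)}.\end{aligned}\tag{6}$$

The Martínez–Ochi criterion corresponds to $\vartheta=1$. A choice is *strict* if the two sides of the test are different.

We will use two elementary facts. First, the choice and $B_{k+1}$ are unchanged if either pair $(s_k,y_k)$, $(s_{k-1},y_{k-1})$ is multiplied by a nonzero number. Second, $s_k-H_ky_k=-H_kF(x_{k+1})$, which gives

$$s_{k+1}=\big(w^TF(x_k)\big)\,H_kF(x_{k+1}).\tag{7}$$

The scalar factor is nonzero for a well defined update. For the good update it equals $-s^Ts/s^THy$.

## 3 The convergence in dimension two

Assume that $F$ is $C^1$ near $x_*$, that $F(x_*)=0$, that $J$ is nonsingular and that $\|F'(x)-J\|\le L\|x-x_*\|^p$ for some $L,p>0$.

**Theorem 3.1** *Let $n=2$ and $\vartheta=1$. For either test there exist $\varepsilon,\delta>0$ such that, if $\|x_0-x_*\|\le\varepsilon$ and $\|B_0-J\|\le\delta$, the combined method is well defined and either reaches $x_*$ or converges to it Q-superlinearly.*

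**Proof:**

Take a neighbourhood of $(x_*,J)$ in which a step (1) at least halves the error, both updates are well defined, and $\|v\|\|s\|$ and $\|w\|\|y\|$ are bounded. Suppose that the iterations up to $k$ start in it, and put $\sigma_k=(2^{-k}\varepsilon)^p$.

Consider the direct test. With $E_k=B_k-J$, $\hat s=s_k/\|s_k\|$ and $\hat v=\|s_k\|v$,

$$E_{k+1}=E_k(I-\hat s\hat v^T)+O(\sigma_k).$$

In particular, $E_1=O(\delta+\sigma_0)$. For $k\ge1$ take a unit vector $t\perp\hat s$ and write

$$s_{k-1}/\|s_{k-1}\|=\cos\varphi_k\,\hat s+\sin\varphi_k\,t,\qquad z=-\sin\varphi_k\,\hat s+\cos\varphi_k\,t.$$

The equation $B_ks_{k-1}=y_{k-1}$ gives $E_k=E_kzz^T+O(\sigma_k)$. Also

$$z^T(I-\hat s\hat v^T)=(\cos\varphi_k+\sin\varphi_k\,\hat v^Tt)\,t^T=\frac{\|s_k\|}{\|s_{k-1}\|}\,\alpha\,t^T.$$

The coefficient of $t^T$ is $\cos\varphi_k$ for the good update, and the test minimizes its modulus. Hence

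$$\|E_{k+1}\|\le|\cos\varphi_k|\,\|E_k\|+C\sigma_k,\qquad \|E_k\hat s\|\le|\sin\varphi_k|\,\|E_k\|+C\sigma_k.\tag{8}$$

For small $\varepsilon$ and $\delta$, the first inequality shows by induction that the neighbourhood is never left. It also gives $\sum(1-|\cos\varphi_k|)\|E_k\|<\infty$. By the second inequality, $E_ks_k=o(\|s_k\|)$. Therefore $F(x_{k+1})=y_k-B_ks_k=o(\|s_k\|)$, which implies Q-superlinear convergence.

For the inverse test, repeat the argument with $(H_k-J^{-1},y,w)$ in place of $(E_k,s,v)$, comparing with the bad update. This gives $H_kF(x_{k+1})=H_ky_k-s_k=o(\|s_k\|)$. ∎

## 4 The divergence in dimension three or higher

**Theorem 4.1** *Let $n\ge3$, and let $J$ be a nonsingular matrix that is not a multiple of an orthogonal matrix. Fix either test, $\vartheta>0$, $\varepsilon>0$ and an integer $q\ge1$. There exist a $C^\infty$ map $F:\mathbb R^n\to\mathbb R^n$ and an open set $\mathcal U$ such that:*

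1. *The origin is the only zero of $F$. The map $F(x)-Jx$ vanishes there with all its derivatives, and its $C^q$ norm on the unit ball is at most $\varepsilon$.*
2. *For $0<\rho\le1$, the set $\{\|x\|\le\rho\}\setminus\mathcal U$ has volume at most $\varepsilon\rho^{2n}$.*
3. *For every $x_0\in\mathcal U$, the combined method with $B_0=F'(x_0)$ is well defined for all $k$, and $\|x_k\|\to\infty$.*

As explained in Section 2, we may work with $J^{-1}F$. So from now on $F$ is a perturbation of the identity, and $M=J^TJ$ is not a scalar matrix. Let $\nu$ be the measure $\|x\|^{-2n}dx$. The main work is to treat one ball of starting points.

**Proposition 4.2** *For almost every $x^\circ$ there is $r^\circ>0$ with the following property. Let $K$ be a closed ball with centre $x^\circ$ and radius less than $r^\circ$. Let $q\ge1$, $\delta>0$, and let $K'\subset\{\|x\|>\delta\}$ be an open neighbourhood of $K$. Then there exist:*

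- *a compact set $\Sigma\subset\{0<\|x\|<\delta\}$ with $\nu(\Sigma)<\delta$;*
- *a $C^\infty$ map $g$ with compact support in $K'\cup\Sigma$ and $\|g\|_{C^q}<\delta$;*
- *an index $j$, a number $\Lambda\ge1$ and nonzero vectors $\bar x,\bar s,\bar r$ with $\|\bar x\|>1/\delta$,*

*such that, for $F={\rm id}+g$, $x_0\in K$ and $B_0=F'(x_0)$, the iterates up to $x_j$ are well defined, $x_1,\dots,x_{j-1}\in\Sigma$, and*

$$(x_j,\ s_{j-1},\ F(x_{j-1}))=\lambda\,(\bar x,\bar s,\bar r)\quad\text{for some }\lambda=\lambda(x_0)\in[1,\Lambda].\tag{9}$$

Its proof occupies Sections 4.1–4.4.

### 4.1 From a ball to a single orbit

Fix a three-dimensional $M$-invariant subspace $V$ on which $M$ is not scalar. For almost every $x^\circ$, the orthogonal projections of $x^\circ$ and $Mx^\circ$ on $V$ are independent. Then a nonempty open set of unit vectors $a\in V$ satisfies

$$0<|a^Tx^\circ|\,a^TMa<\vartheta\,|a^TMx^\circ|.\tag{10}$$

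Choose $a$ in this set so that:

- $a$ is neither parallel to $x^\circ$ nor an eigenvector of $M$;
- the forms $z^Tz$ and $z^TM^{-1}z$ are not proportional on $V\cap a^\perp$.

These conditions exclude only proper algebraic subsets. Let $R={\rm span}(a,Ma)$, and take an orthonormal basis $a,b,e$ of $V$ with $b\in R$. Note that $b^TMa\ne0$.

Call $B$ *regular* if it is the identity on $V^\perp$, it maps $V$ into $V$, and $B-I$ is nilpotent of rank two. The kernel of $B-I$ in $V$ is the *line* of $B$, and the range of $B-I$ is its *plane*. Both depend continuously on the regular matrix $B$. The matrix $D=I-B^{-1}$ is nilpotent, with the same kernel and range.

We build $g$ and $\Sigma$ by finitely many additions, always keeping the strict size bounds of the proposition and putting the past iterates in $\Sigma$. We say that the construction is at a *station*, with index $l$, if the following hold for all $x_0\in K$.

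**(S1)** The matrix $B_{l-1}$ does not depend on $x_0$, and neither does the pair $(s_{l-2},y_{l-2})$ up to a factor. The pair $(x_{l-1},x_l)$ is $\lambda$ times that of a fixed *reference orbit*, with $\lambda\in[1,\Lambda]$.

**(S2)** The vectors $x_{l-1},x_l$ are nonzero and parallel, they lie in $V$, and $F(x_{l-1})=x_{l-1}$. Moreover, $F={\rm id}$ on an open ball centred at $0$ that contains the reference segment $[1,\Lambda]x_l$ and no earlier iterate.

**(S3)** The good and the bad updates of $B_{l-1}$, called the *candidates*, are both regular.

The line of each candidate is then $\mathbb Rx_l$. So, if $F$ were left as it is, the next iterate would be $0$. A regular matrix $B$ is *reachable* if there are stations with both candidates arbitrarily close to $B$.

**Lemma 4.3** *For suitable $r^\circ$ and $\Lambda$, every regular matrix $U$ with line $\mathbb Ra$ that is sufficiently close to $I$ is reachable. The radius $r^\circ$ does not depend on $K,K',q,\delta$.*

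**Proof:**

*Step 1: removing $x_0$ from the matrix.* Put $\xi=a^Tx$ and $r=\|x-\xi a\|$. Suppose provisionally that

$$F(x)=Ux+f(\xi,r)\,a\tag{11}$$

near $x^\circ$, with $f$ small, and that $F={\rm id}$ near $0$. Since $Ua=a$, the Newton step from $x_0=x$ leads to

$$x_1=\tau a,\qquad \tau=\frac{rf_r+\xi f_\xi-f}{1+f_\xi}.$$

The good update gives $B_1=U+a\,(\nabla f+\tau s_0/\|s_0\|^2)^T$, where $s_0=\tau a-x$. The vector in parentheses is a multiple of $a$ if

$$f_r\,\big(r^2+(\xi-\tau)^2\big)=r\tau.\tag{12}$$

In that case $B_1=U+\theta aa^T$, and (2) gives $\theta=f/(\xi-\tau)$.

To solve (12), set $f=\eta\phi$ and divide by $\eta$. For $\eta=0$ the equation becomes

$$\xi^2\phi_r-r\xi\phi_\xi+r\phi=0,$$

which has the solution $\phi^0=\xi(\xi^2+r^2)$. Since $\xi\neq0$ at $x^\circ$, the equation can be solved analytically for $\phi_r$ near the data of $\phi^0$ at $x^\circ$ and near $\eta=0$. Apply the Cauchy–Kovalevskaya theorem, with $\eta$ as an additional variable and $\phi=\phi^0$ on $r=r(x^\circ)$. We obtain an analytic solution $\phi=\phi^0+O(\eta)$ on a neighbourhood that does not depend on small $\eta$.

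Choose $r^\circ$ so that the closed ball of radius $2r^\circ$ about $x^\circ$ lies in this neighbourhood, and so that $r>0$ and (10) hold throughout it. On that ball,

$$\tau=2\eta\phi^0+O(\eta^2),\qquad\theta=\eta\|x\|^2+O(\eta^2).$$

Fix a cutoff function equal to one near $K$, supported in $K'$ and in the ball of radius $3r^\circ/2$. It will be used to join (11) to the identity. Then fix a small $\eta>0$, so that $\tau$ and $\theta$ do not vanish.

The step $s_1=y_1$ is parallel to $a$ and leads to $x_2=\tau'a$, with $\tau'=\tau\theta/(1+\theta)$. As $\eta\to0$ and $U\to I$, both tests for $k=1$ reduce to the second inequality of (10) at $x_0$. So the good update is chosen. It gives exactly $B_2=U$, and then $x_3=0$.

*Step 2: leaving a single parameter.* Translate this configuration by $ca$, with $c>0$ very small. That is, near $K$ use (11) with $x-ca$ in place of $x$. Also put $F(x)=x-ca$ near the two compact segments that contain the points $\tau a$ and $\tau'a$. The cutoffs for these segments have thin supports away from $0$, and they are fixed before $c$.

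Now $x_2=(c+\tau')a$, $B_2=U$, $x_3=ca$ and $F(x_3)=ca$.

We will keep $F$ parallel to $a$ at the next iterates, so that $x_k=t_ka$ and the numbers $t_k$ follow the scalar secant method. For $k\ge2$, all the vectors $s_k,y_k,s_{k-1},y_{k-1}$ are parallel, so $\alpha^{\rm good}=\alpha^{\rm bad}$. Hence the same formula is chosen at all these iterations. By (5),

$$B_{k+1}=U+\beta_k\,a\bar v^T,\qquad\text{where } y_k=(1+\beta_k)s_k.\tag{13}$$

Here $\bar v=a$ for the good formula, and $\bar v=U^TMa/a^TMa$ for the bad one. A direct computation gives $t_4=-c^2/(\tau'-c)$. For small $c$, these numbers lie in a compact interval $T\subset(-c,c)$ that does not contain $0$.

*Step 3: making the parameter a scale factor.* With another thin cutoff, put $F(ta)=(t+\omega(t))a$ for $t\in T$. If $t_4=t$, then $t_5=c\omega/(t+\omega-c)$. For small $\kappa>0$, define $\omega$ by

$$\omega=\kappa\Big(t-\frac{c\,\omega}{t+\omega-c}\Big).$$

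The implicit function theorem gives a smooth solution $\omega=\kappa t+O(\kappa^2)$ near $T$, which is $O(\kappa)$ in $C^q$. The equation says exactly that $\beta_4=\kappa$. Thus, for all $x_0\in K$,

$$B_5=U+\kappa a\bar v^T,\qquad t_5=\kappa\frac{c\,t_4}{t_4-c}+O(\kappa^2),\qquad t_6=\frac{\kappa}{1+\kappa}\,t_5.$$

The numbers $t_5$ have one sign, and their ratios are bounded by some $\Lambda$ independent of $U$ and of small $\kappa$. Take as reference an orbit with the least $|t_5|$. Then (S1) and (S2) hold with $l=6$ for small $\kappa$.

Each candidate has the form $U+\kappa az^T$, with $z\in V$ independent of $\kappa$ and $z^Ta=0$. It is regular for small $\kappa$, and it tends to $U$ as $\kappa\to0$. ∎

### 4.2 From one station to the next

From now on all vectors lie in $V$, matrices are restricted to $V$, and we follow only the reference orbit.

At a station, take a smooth function $\psi$ with $\psi(\lambda x_l)=\lambda$ for $\lambda\in[1,\Lambda]$. Its support is a neighbourhood of that segment, of very small $\nu$-measure, inside the ball of (S2) and away from $0$. Then add $\psi h$ to $F$, where $h\in V$ is as small as needed.

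All the orbits from $K$ remain multiples of the reference orbit, with the same matrices, as long as their next iterates lie near $0$, where $F={\rm id}$.

Write $x_l=\mu s_{l-1}$. By (S2), $\mu\ne0,1$. We have $y_{l-1}=s_{l-1}+h$ and $F(x_l)=\mu y_{l-1}+(1-\mu)h$. Therefore

$$x_{l+1}=(\mu-1)H_lh,\qquad y_l=s_l-h.\tag{14}$$

Let $\tilde B=\tilde H^{-1}$ be the candidate of the type chosen at iteration $l-1$. For either choice at iteration $l$,

$$B_l=\tilde B+O(\|h\|),\quad B_{l+1}=\tilde B+O(\|h\|),\quad s_{l+1}=(1-\mu)\tilde H^2h+O(\|h\|^2).\tag{15}$$

So we can choose the direction of the next step almost freely. After that, the iteration sees only $F={\rm id}$. With $D_k=I-H_k$, formulas (4) and (7) become

$$x_{k+1}=D_kx_k,\qquad D_{k+1}=D_k(I-s_kw_k^T),\qquad \mathbb Rs_{k+1}=\mathbb RD_ks_k.\tag{16}$$

Suppose that $\ker D_k=\mathbb Rs_{k-1}$ and

$$s_k^Ts_{k-1}\ne0,\qquad s_k^TMs_{k-1}\ne0.\tag{17}$$

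Then $w_k^Ts_{k-1}\ne0$. Hence $D_{k+1}$ has the same range as $D_k$, and its kernel is $\mathbb Rs_k$.

Let $B$ be regular, with line $\mathbb Ru$ and plane $P$, and let $s\notin P$. An *ideal run from $(B,s)$* consists of the iterations $k=0,\dots,3$ for $F={\rm id}$, with

$$B_0=B,\qquad x_0=-Bs,\qquad s_{-1}=y_{-1}=u.$$

In an ideal run either update is allowed when the choice is not strict. The run is *nondegenerate* if its updates are well defined and (17) holds for $k=0,\dots,3$.

**Lemma 4.4**

*(a) In a nondegenerate ideal run, $D_2P$ is a line, spanned by $s_3$ and also by $s_4$. The matrix $B_4$ is regular, with this line and with plane $P$.*

*(b) If $B$ is reachable and all ideal runs from $(B,s)$ are nondegenerate, then the matrix $B_4$ of at least one of them is reachable. The approximating stations can be chosen with these further properties: $B_{l-1}\to B_4$; the vector $s_{l-2}=y_{l-2}$ lies in the common plane of the candidates; and the angle between $\mathbb Rs_{l-2}$ and $\mathbb Rs_{l-1}$ is nonzero and tends to zero.*

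**Proof:**

(a) All the $D_k$ have range $P$, and $\ker D_k=\mathbb Rs_{k-1}$. Since $s\notin P$, the vectors $D_0s$ and $D_0^2s$ are independent. By (16),

$$D_{k+1}s_{k+1}\equiv D_ks_{k+1}\pmod{\mathbb Rs_{k+1}}.$$

So $s_1,s_2$ form a basis of $P$. As $D_1$ is injective on $P$, the same congruence shows that $s_2,s_3$ are independent.

Since $D_2s_1=0$, the space $D_2P$ is the line $\mathbb Rs_3$. Up to here only the first three updates have been used. Next, $D_4P\subset D_3P\subset D_2P$ and $D_3s_3\ne0$. So $s_4$ spans the same line, which is $\ker D_4$. Thus $D_4$ is nilpotent of rank two, and $x_5=0$.

(b) Take stations whose candidates tend to $B$. At each of them use $h=\rho B^2s$, with $\rho>0$ sufficiently small for that station.

We first check that $D_{l+1}$ is nonsingular. By (14), $D_{l+1}y_l=-h$. Hence

$$(\det D_{l+1})\,y_l=-\rho\,{\rm adj}(I-\tilde H)\,B^2s+O(\rho^2).$$

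The kernel of this adjugate is the plane of $\tilde B$, which is close to $P$, while $B^2s\notin P$. So the right side is nonzero.

Renumber iteration $l+1$ as iteration $0$ and rescale the vectors. By (15), the initial data converge to those of the ideal runs. Passing to a subsequence at each of the four iterations, we make the choices constant. The rescaled iterations are then well defined and converge to an ideal run. With $\rho$ small, the actual iterates do lie where $F={\rm id}$.

Consider one of these actual runs, far along the subsequence. Condition (17) holds for $k=1,\dots,4$. Since $D_0$ is nonsingular, the range $P'=D_0(w_0^\perp)$ of $D_1$ does not contain $s_1$. Hence $D_2$ is injective on $P'$.

The vectors $x_k,s_k$ lie in $P'$ for $k\ge2$. Consequently

$$L'=D_3P'=D_2(P'\cap w_2^\perp)$$

is a line that does not contain $s_3$. It contains $x_4$, $s_4$ and $x_5$. Since $\ker D_4=\mathbb Rs_3$, we get $D_4s_4\ne0$, that is, $x_5\ne0$.

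For either update at iteration 4, the matrix $D_5$ has range $P'$, maps $P'$ into $L'$ and annihilates $L'$. So both candidates are regular. They tend to the ideal $B_4$, because $D_4s_4$ vanishes in the limit.

Finally, $\|x_5\|/\|x_k\|\to0$ for $k\le4$, which gives (S2). We are therefore at a station, and the further properties have been established along the way. ∎

### 4.3 The growth of the matrices

Let $\mathcal A$ be the set of $z\in V\cap a^\perp$ such that $I+az^T$ is a limit of reachable matrices with plane $R$ whose lines tend to $\mathbb Ra$. This set is closed. It contains $tb$ for small $t>0$, by Lemma 4.3 applied to $U=I+t\,ab^T+t'be^T$ with $t'\to0$, $t'\ne0$.

The next lemma shows that a step nearly orthogonal to $a$ forces the good update, and that a step nearly $M$-orthogonal to $a$ forces the bad one.

**Lemma 4.5** *Let $\{N,N'\}=\{I,M\}$ and $z\perp a$. Let $s^\circ$ satisfy*

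$$a^TNs^\circ=0,\qquad a^TN's^\circ\ne0,\qquad z^Ts^\circ\ne0.$$

*Let $s$ be sufficiently close to $s^\circ$, with $a^TNs\ne0$, and put*

$$z_1=z-\frac{z^Ts}{s^TNs}Ns,\qquad z_2=z_1-\frac{z_1^Ta}{a^TNa}Na.\tag{18}$$

*Let $B^i\to I+az^T$ be regular matrices with plane $R$ and lines tending to $\mathbb Ra$. Let $s^i\to s$, with $s^i\notin R$.*

*(a) For large $i$, the first two choices of an ideal run from $(B^i,s^i)$ are strict. They are good if $N=I$ and bad if $N=M$. Moreover, $D_2\to az_2^T$.*

*(b) Suppose also that $D_2R\to\mathbb Ru$, where $z_2^Tu=0$, $a^Tu\ne0$ and $a^TMu\ne0$. Then, for large $i$, all these runs are nondegenerate, and $B_4\to I+az_2^T$.*

**Proof:**

(a) First take the matrix $I+az^T$, the previous step $a$ and the step $s^\circ$. One side of (6) is zero and the other is not, so the stated update is strictly chosen. It gives $I+az_1^T$ with $z_1^Ta=0$. For a following step along $a$, the same update is strictly chosen, for the same reason.

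By continuity, both choices persist for $s$ near $s^\circ$. The first update gives $B_1-I=az_1^T$ in the good case and $D_1=az_1^T$ in the bad case. The second gives $B_2-I=D_2=az_2^T$ in both cases.

Now $z^Ts\ne0$ and $z_1^Ta\ne0$. So $s_1$ and $s_2$ are indeed nonzero multiples of $a$. The assertion for $(B^i,s^i)$ follows by continuity.

(b) The directions of $s_1$ and $s_2$ tend to that of $a$. The vector $s_3$ spans $D_2R$, so its direction tends to that of $u$. The limit matrix $I+az_2^T$ fixes both $a$ and $u$. Hence, at iterations 2 and 3, both updates are well defined for large $i$ and change the matrix by $o(1)$. The limit directions satisfy (17). ∎

**Lemma 4.6** *The set $\mathcal A$ contains circles centred at $0$ of arbitrarily large radius.*

**Proof:**

Let $0\ne z\in\mathcal A$. In Lemma 4.5, suppose that $z_2^Tb\ne0$. Then $D_2R\to\mathbb Ra$, so part (b) applies with $u=a$. By Lemma 4.4, $z_2\in\mathcal A$.

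As $s\to s^\circ$, the vector $z_2$ tends to the projection of $z$ along $Ns^\circ$ that is orthogonal for the inner product $z^TN^{-1}z'$. The vector $Ns^\circ$ ranges over $V\cap a^\perp$, and the conditions we have imposed exclude only finitely many of its directions. Since $\mathcal A$ is closed, it contains the projection of $z$ on every line of $V\cap a^\perp$, for each of the two inner products.

Project $j$ times, turning the line by $\varphi/j$ each time. This rotates $z$ by $\varphi$ and multiplies it by $\cos^j(\varphi/j)$, which tends to one. Thus $\mathcal A$ contains the whole level curve through $z$ of each of the forms $z^Tz$ and $z^TM^{-1}z$.

Let $\varrho_-<\varrho_+$ be the extreme values of $z^TM^{-1}z/z^Tz$ on $V\cap a^\perp$. Move along the circle to a point where this ratio is $\varrho_+$, and then along the ellipse to a point where it is $\varrho_-$. This multiplies $\|z\|^2$ by $\varrho_+/\varrho_->1$, and it can be repeated. ∎

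We must now move the line away from $\mathbb Ra$. Take an orthonormal basis $u,u'$ of $R$, with $u\ne a$ close to $a$, and put

$$m=\frac{u^TMu'}{u^TMu},\qquad\gamma=\frac{a^Tu}{a^Tu'}.$$

As $u\to a$, we have $|m|\to|b^TMa|/a^TMa>0$ and $|\gamma|\to\infty$. Fix $u$ so that

$$|\gamma|>3|m|>0,\qquad a^TMu\ne0.\tag{19}$$

**Lemma 4.7** *There are arbitrarily large $\zeta$ such that $B_*=I+\zeta ae^T$ is a limit of reachable matrices with plane $R$ and line $\mathbb Ru$, each obtained from Lemma 4.4(b).*

**Proof:**

Take $z=Z(b+e)\in\mathcal A$ with $Z$ large, and corresponding reachable matrices $B^i$. Apply Lemma 4.5 with $N=I$, $s^\circ=b$ and

$$s=b+te+\sigma a,\qquad \sigma^2/2\le t\le2\sigma^2,$$

where $\sigma>0$ is small and fixed. By (18),

$$z_2^Tb=Z\,\frac{t^2+\sigma^2-t}{1+t^2+\sigma^2},$$

which has opposite signs at the two ends of the interval.

For large $i$, the function $t\mapsto u'^TD_2b$ is continuous. It converges uniformly to $(u'^Ta)\,z_2^Tb$, so it has a zero $t_i$. For $t=t_i$, the line $D_2R$, which is spanned by $D_2b$, equals $\mathbb Ru$.

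Along a subsequence, $t_i\to t_*$. At $t_*$ we have $z_2^Tb=0$, and so $z_2=Z(1-t_*)e$. Lemmas 4.5(b) and 4.4 give the result with $\zeta=Z(1-t_*)$. ∎

### 4.4 The long step

**Proof of Proposition 4.2:**

We will make the test approve a good update that is nearly singular.

*The direction.* For a matrix $B=H^{-1}$ and a unit vector $u=Bu$, consider the following conditions on a vector $d$:

$$u^Td=0,\qquad d^THd=0,\qquad\text{with independent gradients in }d,\tag{20}$$

$$u^TMd\ne0,\quad Bd\ne d,\quad u^TBd\ne\frac{u^TMB^2d}{u^TMu},\quad u^T(I+B)d\ne\frac{u^TM(B+B^2)d}{u^TMu}.\tag{21}$$

For $B=B_*$ take $d=u'+\beta e$. Then $d^THd=1+\beta^2-\zeta\beta\,a^Tu'$. For large $\zeta$ this polynomial has a simple root $\beta$ near zero, which gives (20).

As $\zeta\to\infty$, we have $B_*^jd\to(j+1)u'+j\gamma u$ for $j=0,1,2$. In the limit, the conditions (21) read

$$m\ne0,\qquad u'+\gamma u\ne0,\qquad\gamma\ne3m+2\gamma,\qquad\gamma\ne5m+3\gamma.$$

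They hold by (19). Fix a large $\zeta$ from Lemma 4.7. By the implicit function theorem, (20) and (21) can also be satisfied for all nearby pairs $(B,u)$.

*Iteration $l-1$.* By Lemmas 4.7 and 4.4(b), there is a sequence of stations for which $B_{l-1}$ and both candidates tend to $B_*$. After normalization,

$$s_{l-1}=\tilde u,\qquad s_{l-2}=y_{l-2}=\tilde u+t\tilde u',$$

where $\|\tilde u\|=1$, $\tilde u\to u$, $\tilde u'\to u'$ and $0\ne t\to0$. Since $B_*$ is the identity on $R$, both tests have

$$\alpha^{\rm good}=1+o(t),\qquad\alpha^{\rm bad}=1+mt+o(t).$$

Their ratio tends to one and is eventually different from one. So the choice is eventually strict, whatever $\vartheta$ is.

Fix such a station, far enough along the sequence that the chosen candidate $\tilde B$ and $\tilde u$ admit a vector $\tilde d$ satisfying (20) and (21). Use $h=\rho\tilde B^2d$, with $\rho>0$ small and $d$ near $\tilde d$. This does not change the choice at iteration $l-1$.

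*Iteration $l$.* From (14),

$$\mu s_{l-1}=x_{l+1}-s_l,\qquad\mu y_{l-1}=(I+B_l)x_{l+1}-y_l.$$

Hence $-\mu\alpha$ equals $1-v^Tx_{l+1}$ for the direct test, and $1-w^T(I+B_l)x_{l+1}$ for the inverse test. Here $x_{l+1}=(\mu-1)\rho\tilde Bd+O(\rho^2)$, while $s_l$ and $y_l$ equal $-x_l+O(\rho)$. By (5),

$$\alpha^{\rm good}/\alpha^{\rm bad}=1+c(d)\rho+O(\rho^2),$$

where $c$ is linear. The third condition in (21) says that $c(\tilde d)\ne0$ for the direct test, and the fourth says the same for the inverse test. Thus the choice at iteration $l$ is the same for all small $\rho>0$ and all $d$ near $\tilde d$.

*Iteration $l+1$.* With these two choices fixed, the map

$$\Phi(\rho,d)=\big(s_l^Ts_{l+1}/\rho,\ \ s_{l+1}^TH_{l+1}s_{l+1}/\rho^2\big)$$

extends smoothly to $\rho=0$. By (15), its components at $\rho=0$ are nonzero constant multiples of $\tilde u^Td$ and $d^T\tilde Hd$.

By (20) and the implicit function theorem, there is a continuous $d(\rho,t)$ with $d(0,0)=\tilde d$ and $\Phi(\rho,d(\rho,t))=(0,t)$. Fix a small $\rho>0$ and let $t\to0$, $t\ne0$.

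The points $x_{l+1}$ and $x_{l+2}$ are $O(\rho)$, so $y_{l+1}=s_{l+1}$. The left side of (6) is zero. The right side is not, because $t\ne0$ and $\tilde u^TM\tilde d\ne0$. So the good update is chosen, and it is well defined. By (7),

$$s_{l+2}=-\frac{\|s_{l+1}\|^2}{\rho^2t}\,H_{l+1}x_{l+2}.$$

The vector $x_{l+2}=(I-B_{l+1})s_{l+1}$ has a nonzero limit, since $\tilde B\tilde d\ne\tilde d$. Therefore $\|x_{l+3}\|\to\infty$ as $t\to0$, while $h$ remains $O(\rho)$. The other orbits from $K$ are multiples of this one, so (9) holds with $j=l+3$. ∎

### 4.5 Proof of Theorem 4.1

*Continuing an orbit to infinity.* Suppose that (9) holds, and let $0<t<1$. On the shell $\|\bar x\|/2\le\|x\|\le2\Lambda\|\bar x\|$, define $F(x)=Q(\|x\|)x$. Here $Q$ is a smooth path of nonsingular matrices, equal to $I$ near both ends, with $Q\bar x=t\bar r$ on $[\|\bar x\|,\Lambda\|\bar x\|]$. Such a path exists because the matrices of positive determinant form a connected group that acts transitively on nonzero vectors. It creates no zero of $F$.

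Then $F(x_j)=tF(x_{j-1})$ and $y_{j-1}=(1-t)B_{j-1}s_{j-1}$. Both updates are well defined, and both give

$$s_j=\frac{t}{1-t}\,s_{j-1}.$$

So (9) holds for $j+1$, with a new $\bar x$ that is as large as we wish when $t$ is near one.

*Covering the starting points.* We may assume that $\varepsilon$ is small. Treat the annuli $A_i=\{2^{-i}<\|x\|<2^{1-i}\}$, $i=1,2,\dots$, in order.

At stage $i$, remove from $A_i$ the finitely many compact sets $\Sigma$ already constructed. By Vitali's covering theorem, the remaining open set contains finitely many disjoint closed balls $K$, as in Proposition 4.2, that cover it up to $\nu$-measure $2^{-i-1}\varepsilon$. Give them disjoint neighbourhoods $K'$ in that open set.

Apply the proposition to these balls one at a time. For the $j$th ball of the whole construction, use the order $q+j$ and take $\delta\le2^{-j-1}\varepsilon$ so small that:

- the ball $\{\|x\|\le\delta\}$ misses $A_1,\dots,A_i$ and all earlier sets $\Sigma$;
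- the new shell lies beyond the unit ball and all earlier shells.

At the end of each stage, continue every family of orbits built so far by one step, as above. Place each new shell beyond all earlier ones.

On the unit ball, let $F$ be the identity plus the sum of all the maps $g$. Outside it, let $F$ be as defined on the shells and the identity elsewhere. The sum converges in every $C^k$ norm and the shells are locally finite, so $F$ is $C^\infty$.

Each $g$ vanishes near $0$, so the sum vanishes at $0$ with all its derivatives. Its $C^q$ norm is at most $\varepsilon$, so $0$ is the only zero of $F$.

No piece of the construction changes $F$ on the sets $K'$, $\Sigma$ or shells of another ball. Hence the iterates from every ball $K$ are well defined and tend to infinity. Let $\mathcal U$ be the union of the interiors of these balls. Its complement in the unit ball has $\nu$-measure at most $\varepsilon$, which implies assertion 2.

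Multiplying $F$ by $J$, and starting with $\varepsilon/(1+\|J\|)$ in place of $\varepsilon$, completes the proof. ∎

## 5 Conclusions

In the plane, two secant directions account for the whole error of an update. This is why the previous secant equation selects updates correctly there, as (8) shows. In dimension three it misses one direction. The two Broyden updates control the error in that direction in different norms, and the test can be led to alternate between them until the error is arbitrarily large. The update that finally causes the divergence satisfies both (2) and (3) exactly.

The combined method therefore has no general local convergence theorem for $n\ge3$, not even one restricted to a fixed positive fraction of the starting points. A bound on the number of changes of formula restores local superlinear convergence, since the estimates of [2] can then be applied finitely many times.

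Theorem 4.1 concerns the exact, unsafeguarded iteration. Its orbits come extremely close to the solution before they leave, and a practical stopping test would normally end them there. So it does not contradict the good numerical behaviour reported for the method. We have not settled whether divergence can occur for real analytic $F$, or when $J$ is a multiple of an orthogonal matrix.
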